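# The Measurement Cost of High-Dimensional Gaussian Classification with Prespecified Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many scalar measurements are needed to train a rule that separates two $p$-variate normal populations with prespecified error rates, when the next variable to be measured may be chosen from the data. No sparsity is assumed. Suppose that the covariance matrices are the identity, that each mean difference is at most a certain negative power of $\log p$, and that the Bayes rule beats the required rates. We give (1) a *local minimax lower bound*, expressed through a one-dimensional optimal stopping problem, and (2) a *sequential procedure that attains it* without knowing the means. The two bounds agree as $p\to\infty$, up to an arbitrarily small change in the error rates. We also give (3) an *evaluation of the stopping problem up to absolute constants*. When the relevant variables carry enough total signal, the cost is governed by the weak $\ell_4$ norm of the mean difference. Finally, for unknown and unequal covariance matrices with eigenvalues at most one, we give (4) a *procedure with finite-sample error control* and a corresponding cost bound with unoptimized constants.

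**Keywords:** Classification; Empirical Bayes; HDLSS; Optimal stopping; Sample size determination; Sequential design; Variable selection.

**Subject Classifications:** 62L10; 62H30; 62L15.

## 1. INTRODUCTION

In studies with thousands of candidate variables, the experimenter often pays for each assay. The cost of a training sample is then the number of scalar values recorded, and the variables need not be recorded equally often.

The theory of high-dimensional classification deals mostly with complete observation vectors. Fan and Fan (2008) studied noise accumulation and feature selection. Hall et al. (2008), Donoho and Jin (2008), Ingster et al. (2009) and Hall and Pham (2010) studied optimality and classification boundaries. Greenshtein and Park (2009) and Efron (2009) proposed empirical Bayes weights.

Adaptive measurement has been analyzed for signal detection and support recovery by Haupt et al. (2011) and Malloy and Nowak (2014), and for sparse regression by Firouzi et al. (2017). Lizotte et al. (2003) posed the problem of training a naive Bayes classifier under a budget and compared heuristic policies. Cesa-Bianchi et al. (2011) gave worst-case bounds for linear prediction from partially observed vectors.

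Aoshima and Yata (2011) initiated sample size determination for high-dimensional classification with prespecified error rates; see also Aoshima and Yata (2014). Their Section 4 controls both error rates by sampling complete vectors. Their Section 5 counts scalar observations and saves many by dropping variables after a pilot stage. Their Section 7 classifies after variable selection. Read together, these sections raise a question which, to our knowledge, has remained open: *for a given pair of populations, what is the least number of measurements that secures the error rates, and can it be attained without knowing the populations?*

Let the populations be $\pi_i:N_p(\mu_i,\Sigma_i)$, $i=1,2$. We call the coordinates of $\theta=(\mu_2-\mu_1)/2$ the *effects*, and put $\Delta=\|\mu_1-\mu_2\|^2=4\|\theta\|^2$. A *measurement* is the value of one variable on one individual from a chosen population. A *procedure* selects measurements one at a time, using past results and external randomization. It stops after $N$ measurements and returns a rule for classifying a new, fully observed vector $x_0$. Let $e(2|1)$ and $e(1|2)$ be the probabilities of misclassifying $x_0$ from $\pi_1$ and from $\pi_2$. For fixed $\alpha,\beta\in(0,1/2)$ the requirement is

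$$e(2|1)\le\alpha+o(1),\qquad e(1|2)\le\beta+o(1)\qquad\text{as }p\to\infty. \tag{1.1}$$

Write $z=(z_\alpha+z_\beta)/2$, where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. Put

$$L=\log p,\qquad \eta=L^{-M},\qquad a=\eta^4,$$

where $M$ is an absolute constant fixed in the Appendix. Each result states which of the following assumptions it uses:

**(A-i)** $\Sigma_1=\Sigma_2=I_p$;

**(A-ii)** $\max_j|\theta_j|\le a$ and $\liminf\|\theta\|>z$;

**(A-iii)** $\Sigma_1$ and $\Sigma_2$ are unknown, and their eigenvalues are at most one.

**Remark 1.1.** The first part of (A-ii) holds for large $p$ if $\max_j|\theta_j|\le p^{-\epsilon}$ for some fixed $\epsilon>0$. It allows dense effects, rare effects and any mixture of sizes. The second part is nearly necessary: under (A-i), even the Bayes rule needs $\|\theta\|\ge z-o(1)$ to satisfy (1.1).

In Section 2, we define a required number of measurements $C(z)$ and find its order. In Section 3, under (A-i) and (A-ii), we show that $C(z-\epsilon)$ measurements do not suffice, even if the list of effect sizes is almost exactly known. We also show that $C(z+\epsilon)$ measurements suffice when the means are unknown. In Section 4, we treat (A-iii) and effects of any size, at the price of constant factors. All proofs are in the Appendix.

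Several of our ingredients are classical. The empirical distribution of the parameters serves as a prior, following Robbins (1951). A price per measurement decouples the variables, as in Whittle (1988) and Guha and Munagala (2007). The resulting stopping problem for one variable was studied by Ekström et al. (2022).

Throughout, $\theta_{(1)}\ge\dots\ge\theta_{(p)}$ are the ordered values of $|\theta_j|$, and $\lesssim$ denotes an inequality up to an absolute constant. Stopping times may be randomized.

## 2. THE REQUIRED NUMBER OF MEASUREMENTS

### 2.1. OPTIMAL STOPPING AND SAMPLE SIZE DETERMINATION

Under (A-i), measure variable $j$ on $t/2$ individuals from each population. The difference of the two totals is distributed as $\theta_jt+W_t$, where $W$ is a standard Brownian motion. We therefore consider

$$S_t=\vartheta t+W_t,\qquad \vartheta\sim G,$$

for a symmetric distribution $G$ with bounded support. Let $m_t$ and $V_t$ be the posterior mean and variance of $\vartheta$. Define

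$$R_G(B)=p\,\sup\{E_G\,m_\tau^2:\ \tau\text{ is a stopping time with }pE_G\tau\le B\}. \tag{2.1}$$

By randomization, $R_G$ is concave and nondecreasing, with $R_G(0)=0$. The filtering equation (see Ekström et al., 2022) and the projection property of $m_\tau$ give

$$E_Gm_\tau^2=E_G\int_0^\tau V_t^2\,dt=\max_wE_G(2w\vartheta-w^2), \tag{2.2}$$

where $w$ ranges over statistics available at time $\tau$.

Let $G_\theta$ be the distribution of a randomly chosen coordinate of $\theta$ multiplied by a random sign. Write $R=R_{G_\theta}$ and define

$$C(z)=\inf\{B:R(B)\ge z^2\}.$$

This is a convex function of $z^2$ that vanishes at zero. The bound $V_t\le\theta_{(1)}^2$, and the choice of a constant $\tau$ with $w$ proportional to $S_\tau$, show for $z<\|\theta\|$ that

$$\frac{z^2}{\theta_{(1)}^4}\le C(z)\le\frac{z^2p^2}{\|\theta\|^2(\|\theta\|^2-z^2)}. \tag{2.3}$$

Let $H(t)=\sum_j\theta_j^2\,1\{t\theta_j^2\ge1\}$ and

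$$F(B)=\sup_{t\ge B/p}\frac{B}{pt}H(t)=\max_{1\le k\le p}\ \min\Big\{1,\frac{B\theta_{(k)}^2}{p}\Big\}\sum_{j\le k}\theta_{(j)}^2 .$$

**Theorem 2.1.** *For all $p$, $\theta$ and $B>0$, we have $F(B)\lesssim R(B)\lesssim F(B)$.*

Let $\Gamma=\max_kk\theta_{(k)}^4$, the fourth power of the weak $\ell_4$ norm of $\theta$, and let $k_*$ attain the maximum.

**Corollary 2.1.** *If $k_*\theta_{(k_*)}^2\to\infty$, then for each fixed $z>0$ and all large $p$,*

$$\frac{z^2p}{\Gamma}\lesssim C(z)\lesssim\frac{z^2p}{\Gamma}.$$

### 2.2. EXAMPLES

Assume (A-i) and $\Delta\to\infty$. With $\Delta_L=\Delta$, formula (4.4) of Aoshima and Yata (2011) calls for $16z^2p^2/\Delta^2$ measurements. By (2.3), this is asymptotically the largest value of $C(z)$ at distance $\Delta$. It is attained when all $p$ effects have the same size.

Suppose next that $k$ effects have a common size and the others vanish. Table 1 compares the costs.

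**Table 1.** Order of the number of measurements for $k$ equal effects.

| Design | General order | $k=p^{1/2}$, $\Delta=p^{1/3}$ |
|---|---|---|
| Aoshima and Yata (2011), (4.4) | $p^2/\Delta^2$ | $p^{4/3}$ |
| Aoshima and Yata (2011), (7.2) | at least $pk\log p/\Delta$ | at least $p^{7/6}\log p$ |
| $C(z)$ | $pk/\Delta^2$ | $p^{5/6}$ |

In the last column, the whole training experiment needs fewer numbers than one observation vector contains.

Finally, let $\theta_{(k)}=\theta_{(1)}k^{-s}$, with $0\le s<1/2$ fixed and $\theta_{(1)}\to0$. Theorem 2.1 shows that $C(z)$ has order $p^2/\Delta^{\max\{2,\,1/(1-2s)\}}$. The order $p^2/\Delta^2$ is therefore correct exactly when $s\le1/4$.

## 3. EXACT OPTIMALITY FOR WEAK EFFECTS

### 3.1. LOWER BOUND

Let $\mathcal N(\theta)$ consist of all signed permutations of the vectors $\theta'\in[-a,a]^p$ satisfying

$$|\theta_j'-\theta_j|\le\eta|\theta_j|+1/p,\qquad j=1,\dots,p.$$

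Knowing $\mathcal N(\theta)$ amounts to knowing the effect sizes almost exactly, but not their positions or signs.

**Theorem 3.1.** *Assume (A-i) and (A-ii), and fix $\epsilon\in(0,z)$. Consider any sequence of procedures, possibly depending on $\theta$. Suppose that, uniformly over $\mu_2=-\mu_1\in\mathcal N(\theta)$,*

$$P\{N\le C(z-\epsilon)\}\to1\quad\text{and}\quad e(2|1)\le\alpha+o(1).$$

*Then $\liminf_{p\to\infty}\sup_{\mathcal N(\theta)}e(1|2)>\beta$.*

The theorem covers fully sequential designs and nonlinear classification rules.

### 3.2. SEQUENTIAL PROCEDURE FOR CLASSIFICATION

We first convert (2.1) into a *screening rule* $(\tau,w)$ for one variable. Here $\tau$ is the number of measurements and $w$ is the weight that the variable receives. Let $G$ be symmetric on $[-a,a]$, let $1\le B\le p^3$, and put $n_0=2\lceil L\rceil$.

(a) Choose $\tau_1\le p^5$ with $pE_G\tau_1\le B$ and $pE_Gm_{\tau_1}^2\ge R_G(B)-1/p$. This is possible because, by Markov's inequality, capping a stopping time at $p^5$ loses at most $p^{-2}$.

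(b) Let $\tilde S$ be a simulated driftless Brownian motion on $[0,n_0]$, continued by $\tilde S_{n_0+t}=\tilde S_{n_0}+S_t$. With $U$ independent and uniform on $(0,1)$, put $\tau_2=n_0\min\{k\ge0:\tau_1(\tilde S)\le(k+U)n_0\}$.

(c) Let $\zeta$ be the first positive multiple $t$ of $n_0$ with $|S_t|\ge L\sqrt t$. Let $T$ be the least multiple of $n_0$ above $L^3\sqrt B$. Put $\tau=\min(\tau_2,\zeta,T)$. Let $w$ be $m_\tau$ clipped to $[-3L/\sqrt\tau,3L/\sqrt\tau]$, with $w=0$ if $\tau=0$.

(d) Symmetrize the rule by multiplying both the input path and the output weight by one independent random sign.

The simulated initial segment makes $\tau_2$ a stopping time for $S$. The rule can be run on paired measurements, with the path filled in by simulated Brownian bridges.

To estimate $G_\theta$, we put

$$b=B^{-1/4},\qquad\omega(x)=1+\min(Bx^4,px^2).$$

Let $\mathcal H_B$ be the class of even $C^1$ functions on $[-a,a]$ with $|f(x)|+(|x|+b)|f'(x)|\le\omega(x)$. For finite measures define

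$$d_B(G,G')=\sup_{f\in\mathcal H_B}\Big|\int f\,d(G-G')\Big|.$$

For $l=0,\dots,\lceil\log_2(1+a/b)\rceil$, let $y_l=2^lb$ and $\varphi_l(x)=(1-|\log_2(1+|x|/b)-l|)_+$. These functions sum to one on $[-a,a]$. The procedure has two steps.

**1.** Start with $B=z^2/(2a^4)$. For each $l$, draw $q_l=\lceil\eta^3By_l^2\rceil$ variables at random with replacement. Measure each on $\lceil L^2/(\eta y_l)^2\rceil$ new pairs of individuals. Let $\hat\theta_{li}$ be half the difference of the sample means, clipped to $[-a,a]$. Let $\Lambda$ be the measure with mass $\varphi_l(\hat\theta_{li})/q_l$ at each $\hat\theta_{li}$. Choose a symmetric distribution $\hat G$ on $[-a,a]$ that minimizes $d_B(\cdot,\Lambda)$ to within $\eta$.

If $R_{\hat G}(B)\ge z^2$ or $2B>p^3$, go to Step 2. Otherwise multiply $B$ by $1+1/L$ and repeat.

**2.** Apply the screening rule for $(\hat G,B)$ independently to every variable, using new individuals, and obtain $(\tau_j,w_j)$. Let $\hat c_j$ be the average of the $\tau_j$ measurements of variable $j$, or zero if there are none. Classify $x_0$ into $\pi_1$ if

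$$w^T(x_0-\hat c)<\|w\|(z_\alpha-z_\beta)/2, \tag{3.1}$$

and into $\pi_2$ otherwise.

**Theorem 3.2.** *Assume (A-i) and (A-ii), and fix $\epsilon>0$. Uniformly over all $\mu_1,\mu_2$ with $(\mu_2-\mu_1)/2\in\mathcal N(\theta)$, the procedure satisfies (1.1),*

$$P\{N\le C(z+\epsilon)\}\to1,\quad\text{and}\quad E(N)\le C(z+\epsilon)\ \text{ for all large }p.$$

**Corollary 3.1.** *Assume (A-i), (A-ii) and $k_*\theta_{(k_*)}^2\to\infty$. Then Theorems 3.1 and 3.2 hold with $(1-\epsilon)C(z)$ and $(1+\epsilon)C(z)$ in place of $C(z-\epsilon)$ and $C(z+\epsilon)$, for every $\epsilon\in(0,1)$.*

**Remark 3.1.** The only inputs are $p$, $\alpha$ and $\beta$. The procedure needs no prespecified distance $\Delta_L$, smallest effect or sparsity level. The result is asymptotic, and we have not optimized $M$ or the computation.

## 4. UNKNOWN COVARIANCE MATRICES AND EFFECTS OF ANY SIZE

We now assume (A-iii). The next procedure searches at each effect size and finances each search by its own discoveries. This device resembles the $\alpha$-investing of Foster and Stine (2008). The individual tests are of the kind used in searches over many populations (Malloy et al., 2013).

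Let $\gamma=\min(\alpha,\beta)$ and $J=\{200(z_{\gamma/2}+2)\}^2$, and let $K$ be a large absolute constant. Every measurement uses a new individual. In round $r=0,1,\dots$, put $B=2^r$ and $w=0$, and take the following two steps.

**1.** Go through the levels $l=0,1,\dots$ for which $x=2^{-l}$ satisfies $Bx^4\ge1$. A *probe* at level $l$ draws a variable $j$ uniformly at random and measures it in blocks of $4^l$ pairs. After $u$ blocks, let $Z_u$ be half the difference of the sample means, divided by $x$.

The probe fails as soon as $|Z_u|\le1/2$. It succeeds if it completes $u_l=\lceil K\log(2Bx^4)\rceil$ blocks without failing. A success adds $x\,\mathrm{sgn}(Z_{u_l})$ to $w_j$ and adds $x^2$ to the *score* of the round.

Leave level $l$ after $p$ probes, or after any probe that brings the measurements spent at this level above $K^2Bx^2(l+4+d_l)$. Here $d_l$ is the number of successes so far at this level. End the step early if the score reaches $J$.

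**2.** If $w\ne0$, measure each variable in its support $\lceil2\log(2^{r+4}/\gamma)\rceil$ times in each population. Let $\hat\nu_i$ be the sample-mean estimate of $w^T\mu_i/\|w\|$. If $\hat\nu_2-\hat\nu_1\ge2(z_{\gamma/2}+1)$, stop, and classify $x_0$ into $\pi_1$ exactly when $w^Tx_0/\|w\|<(\hat\nu_1+\hat\nu_2)/2$. In all other cases begin the next round.

Let $\bar F$ be the function $F$ computed from the effects $\min(|\theta_j|,1)$.

**Theorem 4.1.** *Assume (A-iii). For all $p$, $\mu_1$ and $\mu_2$, and for $x_0$ from either population, the probability that the procedure stops and misclassifies $x_0$ is at most $\gamma$. Moreover, there is a constant $K_*$, depending only on $\gamma$, such that*

$$\bar F(B)\ge K_*\quad\text{implies}\quad E(N)\le K_*B .$$

**Theorem 4.2.** *Let $\max_j|\theta_j|\le1$, and let $\Sigma_1=\Sigma_2$ have eigenvalues in $[\sigma^2,1]$, where $\sigma>0$. Draw the coordinates of $\mu_2=-\mu_1$ independently from $G_\theta$, and average all expectations and error rates over this draw. Then every procedure with $E(N)\le B$ satisfies*

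$$e(2|1)+e(1|2)\ge1-K_\sigma F(B)^{1/2},$$

*where $K_\sigma$ depends only on $\sigma$.*

**Remark 4.1.** Suppose that $\max_j|\theta_j|\le1$ and $k_*\theta_{(k_*)}^2\ge K_*$. By (A.1) below, Theorem 4.1 gives $E(N)\le K_*^2p/\Gamma$. Theorem 4.2 shows that the order $p/\Gamma$ is necessary in its averaged sense. We do not determine the exact constant outside (A-i) and (A-ii).

## APPENDIX

We write $P_x,E_x$ when the drift is fixed at $x$, and $\mathcal F_t$ for the information at time $t$. The density of $P_G$ with respect to $P_0$ on $\mathcal F_t$ is $\ell(t,S_t)$, where

$$\ell(t,s)=\int\cosh(xs)e^{-x^2t/2}\,dG(x).$$

A quantity is *negligible* if it is $O(p^{-k})$ for every $k$.

**Lemma A.1.** *Let $G$ be symmetric with bounded support, and suppose that $G(|\vartheta|\ge x)\le\rho x^{-4}$ for all $x>0$. Then $E_Gm_\tau^2\lesssim\rho E_G\tau$ for every stopping time $\tau$.*

*Proof.* By Brownian scaling take $\rho=1$. Then $E_G\vartheta^2\le2$ and $\ell(t,s)\gtrsim1$ for $t\le1$. Hence $E_0(\tau\wedge1)\lesssim E_G\tau$. Let

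$$A=\{\tau\le1,\ \tau\vartheta^2\le1,\ |\vartheta S_\tau|\le1\}.$$

By symmetry of $G$, we have $|E_G(\vartheta1_A\mid\mathcal F_\tau)|\lesssim1\{\tau\le1\}|S_\tau|/\ell(\tau,S_\tau)$. The second moment of this variable under $P_G$ is thus $\lesssim E_0S_{\tau\wedge1}^2=E_0(\tau\wedge1)$. By Jensen's inequality, it remains to show that $\int x^2P_x(A^c)\,dG\lesssim E_G\tau$.

For $|x|<1$, Wald's identity gives $P_x(A^c)\le P_x(\tau>1)+E_xS_{\tau\wedge1}^2\le5E_x\tau$.

For $|x|\ge1$, put $\sigma=\tau\wedge x^{-2}$ and $\chi(u)=\cosh u-1-u^2/2$. We use the Burkholder–Davis–Gundy inequality in the form $E_0S_\sigma^{2k}\le(8k)^kE_0\sigma^k$ (Carlen and Krée, 1991). Since $x^2\sigma\le1$,

$$E_0\chi(xS_\sigma)\le\sum_{k\ge2}\frac{(8k)^k}{(2k)!}E_0(x^2\sigma)^k\lesssim x^4E_0\sigma^2 .$$

For this $x$, the event $A^c$ is in $\mathcal F_\sigma$, and on it either $\tau>x^{-2}$ or $|xS_\sigma|>1$. Therefore

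$$P_x(A^c)+P_{-x}(A^c)\le2E_0\{\cosh(xS_\sigma);A^c\}\lesssim P_0(\tau>x^{-2})+E_0\chi(xS_\sigma)\lesssim x^4E_0\sigma^2 .$$

The tail assumption gives $\int_{|x|\le y}x^6dG\le3y^2$, so that

$$\int_{|x|\ge1}x^6E_0\sigma^2\,dG\le2\int_0^1tP_0(\tau>t)\int_{|x|\le t^{-1/2}}x^6\,dG\,dt\le6E_0(\tau\wedge1).\qquad\square$$

**Proof of Theorem 2.1 and Corollary 2.1.** We may assume $\theta\ne0$. Put $G=G_\theta$, $n=B/p$, $h(t)=H(t)/p$ and $f=F(B)/p$.

*Upper bound.* Let $E_G\tau\le n$. Let $q=G(n\vartheta^2<1)$, and let $G_1$ be $G$ conditioned on this event. Revealing the event at time $\tau$ can only increase the second moment of the posterior mean. Thus

$$E_Gm_\tau^2\le h(n)+qE_{G_1}m_{1,\tau}^2,$$

where $m_1$ is the posterior mean under $G_1$, and $h(n)\le f$. If $q<1/2$, the last term is at most $1/(2n)\le h(n)$. Otherwise $G_1(|\vartheta|\ge x)\le2(f/n)x^{-4}$ for all $x>0$, and $qE_{G_1}\tau\le n$. Lemma A.1 then bounds the last term by a multiple of $f$.

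*Lower bound.* Let $t\ge n$ attain the supremum defining $F$, and rescale so that $t=1$. Write $h=h(1)$. Maximality gives $h(16)\le16h$, and hence $G(|\vartheta|\ge1/4)\le256h$.

Put $u_*=1+64\log_+(1/h)$. Stop at the first $u\in[1,u_*]$ with $|S_u|\le u/2$, and set $w=0$. If there is no such $u$, stop at $u_*$ and set $w=S_{u_*}/u_*$.

For $|x|<1/4$ we have $P_x(|S_u|>u/2)\le2e^{-u/32}$. It follows that $E_x\tau\lesssim1$ and, by Schwarz's inequality, $E_xw^2\lesssim e^{-u_*/64}\le h$. For $|x|\ge1/4$ we have $E_xw^2\le17x^2$. Consequently

$$E_G\tau\lesssim1+\min(1,h)u_*\lesssim1,\qquad E_Gw^2\lesssim h.$$

Reflecting the path gives $xE_xw=|x|E_x(|w|\tanh|xS_{u_*}|)\ge0$. For $|x|\ge1$ this is $\gtrsim x^2$, because $P(W_u>-u/2\text{ for all }u\ge1)>0$. Hence $E_Gm_\tau^2\ge(E_Gw\vartheta)^2/E_Gw^2\gtrsim h$. Use this rule with probability a small multiple of $n$, and take $\tau=0$ otherwise. This yields $R(B)\gtrsim pnh=F(B)$.

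Finally, $\theta_{(j)}^2\le(\Gamma/j)^{1/2}$ implies

$$\min\{k_*\theta_{(k_*)}^2,\ B\Gamma/p\}\le F(B)\le2B\Gamma/p, \tag{A.1}$$

which proves the corollary. $\square$

**Lemma A.2.** *There is an absolute constant $M_0$, not depending on $M\ge1$, with the following property. Let $G$ be symmetric on $[-a,a]$, let $1\le B\le p^3$, and suppose that $B(E_G\vartheta^2)^2\le L$. Uniformly in $G$ and $B$, the screening rule satisfies*

$$pE_G\tau\le\{1+o(1)\}B,\qquad pE_G(2w\vartheta-w^2)\ge\{1-o(1)\}R_G(B)-o(1),\qquad pE_Gw^2\le2R_G(B). \tag{A.2}$$

*For large $p$, the functions $pE_x\tau/B$, $pE_xw^2$ and $pxE_xw$ of $x$ belong to $L^{M_0}\{1+R_G(B)\}\mathcal H_B$.*

*Proof. Passing from $\tau_1$ to $\tau_2$.* For any stopping time, $E_G\tau$ and $E_Gm_\tau^2$ have the form $E_0\int_0^\tau g(t,S_t)dt$, with $g=\ell$ and $g=\ell V^2$ respectively. Put $\delta=a|s-s'|+a^2|t-t'|$. Moving from $(t,s)$ to $(t',s')$ changes $\ell$ by a factor within $e^{\pm\delta}$. It changes the posterior density, and hence $V$, by a factor within $e^{\pm2\delta}$.

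Let $u_k=(k+U)n_0$. Under $P_0$ both $S$ and $\tilde S$ are Brownian motions. The functionals for $\tau_1$ and $\tau_2$ therefore equal

$$\sum_kE_0\big[n_0\,g(u_k,\tilde S_{u_k});\ \tau_1(\tilde S)>u_k\big]\quad\text{and}\quad\sum_kE_0\Big[\int_{kn_0}^{(k+1)n_0}g(t,S_t)\,dt;\ \tau_1(\tilde S)>u_k\Big].$$

In the $k$th term, $|S_t-\tilde S_{u_k}|$ is at most $|\tilde S_{n_0}|$ plus the oscillation of $\tilde S$ on $[kn_0,(k+2)n_0]$. This exceeds $L\sqrt{n_0}$ with negligible probability. The same holds after weighting by either density $\ell$, which only adds a drift bounded by $a$. There are at most $p^5$ terms. The two sums thus agree up to a factor $1+o(1)$ and a negligible error.

*Passing from $\tau_2$ to $(\tau,w)$.* Let $\mathcal E$ be the event that $|W_t|\le L^{3/4}\sqrt t$ at all multiples $t\le T$ of $n_0$. Its complement is negligible. On $\mathcal E$, for any drift $|x|\le a$,

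$$|x|\sqrt\tau\le3L,\qquad|S_\tau|\le4L\sqrt\tau. \tag{A.3}$$

For $\tau\ge2n_0$ this follows from $\zeta>\tau-n_0$. For $\tau\le n_0$ it follows from $|x|\le a$.

Let $A_1=\{\tau=\zeta<\tau_2\}$. On $A_1\cap\mathcal E$, the statistic $S_\zeta/\zeta$, clipped to $[-a,a]$, estimates $\vartheta$ with relative error $O(L^{-1/4})$. By (2.2), up to a negligible term,

$$E_G(m_\tau^2;A_1)\ge\{1-o(1)\}E_G(\vartheta^2;A_1)\ge\{1-o(1)\}E_G(m_{\tau_2}^2;A_1).$$

Let $A_2=\{T<\min(\tau_2,\zeta)\}$. On $A_2\cap\mathcal E$ we have $|\vartheta|\le2L/\sqrt T$. Since $V_t^2\le E_G(\vartheta^4\mid\mathcal F_t)$, the loss in $pE_Gm^2$ on $A_2$ is at most

$$pE_G(\vartheta^4\tau_2;A_2)=O(L^4B/T^2)=o(1).$$

By (A.3), clipping $m_\tau$ does not increase its distance from $\vartheta$ on $\mathcal E$. Also $|w|\le|m_\tau|$, and $R_G(2B)\le2R_G(B)$. This proves (A.2).

*Bounds on the three functions.* Write $\preceq$ for an inequality up to a factor $L^{O(1)}\{1+R_G(B)\}$ with an absolute exponent. The squared Hellinger distance is at most the Kullback–Leibler divergence, so

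$$P_x(A)\le2P_y(A)+(x-y)^2E_y\tau,\qquad A\in\mathcal F_\tau. \tag{A.4}$$

By Markov's inequality there is a point $y\in[-a,a]$ with

$$y^2\le4E_G\vartheta^2,\qquad pE_y\tau\le8B,\qquad pE_yw^2\le8R_G(B).$$

Apply (A.4) to $\{\tau>t\}$ and integrate over $t\le T$. This gives $pE_0\tau\le8(2+Ty^2)B\le L^4B$. Next compare $x$ with $0$ and integrate up to $9L^2/x^2$, as (A.3) permits. We obtain

$$pE_x\tau\le L^7B,\qquad x^2E_x\tau\le10L^2. \tag{A.5}$$

On $\{\tau\le(Lx)^{-2},\,|S_\tau|\le4L\sqrt\tau\}$ the ratio $dP_x/dP_0$ lies within $e^{\pm5}$. On $\{\tau>(Lx)^{-2}\}$ we have $w^2\le9L^4x^2$. By (A.4), the latter event has probability at most $\min(1,3L^2x^2E_0\tau)$ under both $P_0$ and $P_x$. Hence each of $pE_xw^2$ and $pE_0w^2$ is at most $e^5$ times the other plus $L^{11}\omega(x)$. Use this first at $y$, where $\omega(y)\le1+16L$, and then at a general $x$. The result is $pE_xw^2\preceq\omega(x)$.

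For a bounded statistic $X$ we have $\partial_xE_xX=E_x\{X(S_\tau-x\tau)\}$. On $\mathcal E$,

$$|S_\tau-x\tau|\le L\min(3L/|x|,\sqrt T)\le L^3/(|x|+b).$$

This gives the derivative bounds for $X=\tau$ and $X=w^2$.

For $X=w$, Wald's identity gives $|\partial_xE_xw|\le(E_xw^2\,E_x\tau)^{1/2}$. Also $E_0w=0$ by (d). Combining these facts with $|E_xw|\le(E_xw^2)^{1/2}$ and the two bounds in (A.5), we get

$$p|E_xw|+p|x\,\partial_xE_xw|\preceq\omega(x)^{1/2}\min(|x|\sqrt B,\sqrt p).$$

Since $(|x|+b)\min(|x|\sqrt B,\sqrt p)\le2\omega(x)^{1/2}$, the bound for $pxE_xw$ follows. All three functions are even by (d). $\square$

From now on, $M=M_0+5$.

**Lemma A.3.** *Assume (A-ii). Fix $0<z_1<\liminf\|\theta\|$, let $1\le B\le2C(z_1)$, and put $G=G_\theta$. Then $\int\omega\,dG=O(L)$. Let $G'$ be a symmetric distribution on $[-a,a]$ with $d_B(G,G')=O(\eta L)$. Then $R_{G'}(B)=R(B)+o(1)$, and the screening rule for $(G',B)$ satisfies*

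$$pE_G\tau\le\{1+o(1)\}B,\qquad pE_G(2w\vartheta-w^2)\ge R_{G'}(B)-o(1),\qquad pE_Gw^2=O(1).$$

*The condition on $G'$ holds for $G'=G_{\theta'}$ whenever $\theta'\in\mathcal N(\theta)$.*

*Proof.* Concavity and (2.3) give $R(B)=O(1)$, $B=O(p^2)$ and $B(E_G\vartheta^2)^2=O(1)$. With $n=B/p$,

$$\int\omega\,dG=1+\sum_j\min(n\theta_j^4,\theta_j^2).$$

The terms with $n\theta_j^2\ge1$ contribute at most $F(B)$. For $t\ge n$, those with $1/(2t)\le\theta_j^2<1/t$ contribute at most $2F(B)$. Those with $\theta_j^2<p^{-4}$ contribute $o(1)$. Only $O(L)$ dyadic values of $t$ are needed, so Theorem 2.1 gives the first claim.

The function $\sqrt Bx^2$ is a bounded multiple of a member of $\mathcal H_B$. Hence $B(E_{G'}\vartheta^2)^2=O(1)$, and Lemma A.2 applies to both $G$ and $G'$. Evaluate the rule built for either distribution under the other. The integrals of the three functions in Lemma A.2 change by $o(1)$ times one plus the corresponding value of $R$. By (2.2) and concavity, each of $R(B)$ and $R_{G'}(B)$ is therefore at least $1-o(1)$ times the other, minus $o(1)$. This proves the assertions about $G'$.

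Finally, $|x-x'|\le\eta|x|+1/p$ implies $|x-x'|\le\eta(|x|+b)$ for large $p$. Then $|f(x)-f(x')|\lesssim\eta\,\omega(x)$ for $f\in\mathcal H_B$, which gives the last claim. $\square$

**Lemma A.4.** *Assume (A-i). Let the coordinates of $\mu_2=-\mu_1$ be independent, with a symmetric distribution $G$ on $[-a_0,a_0]$. Given the training record, let $m_j$ be their posterior means, let $v=\sum_jm_j^2$, and let $Q_1,Q_2$ be the two predictive laws of $x_0$. Then $KL(Q_2\|Q_1)\le c\,v$, where $c$ depends only on $a_0$. If $a_0\to0$ and $v\to v_0<\infty$, then $\log(dQ_2/dQ_1)$ converges in law to $N(-2v_0,4v_0)$ under $Q_1$ and to $N(2v_0,4v_0)$ under $Q_2$.*

*Proof.* The likelihood factorizes under any adaptive design, so the posterior and predictive laws are products. Consider one coordinate, with posterior mean $m$ and predictive densities

$$f_\pm(x)=\phi(x)E\big(e^{\pm\vartheta x-\vartheta^2/2}\big).$$

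Here $E$ is the posterior expectation. For odd $g$, symmetry of the prior gives $Eg(\vartheta)=E\{g(|\vartheta|)\tanh(|\vartheta|S)\}$. Thus $Eg(\vartheta)$ equals $m$ times a weighted average of $g(\vartheta)/\vartheta$. With $Y=\log(f_+/f_-)$, it follows that

$$|f_+-f_-|\le2|mx|e^{a_0|x|}\phi(x),\qquad|Y(x)|\le2|mx|e^{2a_0|x|+a_0^2/2}.$$

Since $Y$ is odd, $\int Yf_+=\frac12\int Y(f_+-f_-)\le cm^2$.

As $a_0\to0$, we have $f_+-f_-=2mx\phi(x)\{1+o(1)\}$ and $Y=2mx\{1+o(1)\}$, uniformly over posteriors and bounded $x$. By dominated convergence, $Y$ has mean $\pm2m^2\{1+o(1)\}$, variance $4m^2\{1+o(1)\}$ and third absolute moment $O(|m|^3)$ under $f_\pm$. Since $\max_j|m_j|\le a_0$, Lyapunov's theorem applies if $v_0>0$. Chebyshev's inequality covers $v_0=0$. $\square$

**Proof of Theorem 3.1.** Put $B=C(z-\epsilon)$. We may force $N\le B$, since this changes the error rates by $o(1)$.

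Round each $|\theta_j|$ down to zero or to one of the points $a(1+\eta)^{-i}\ge1/(2p)$. This gives $\theta'\in\mathcal N(\theta)$ with $k=O(L/\eta)$ distinct magnitudes. Put $G=G_{\theta'}$. By Lemma A.3, $R_G(B)=(z-\epsilon)^2+o(1)$.

*The independent prior.* First let the effects have the prior $\Pi=G^{\otimes p}$. Let $\kappa=1/a$, and let $\lambda>0$ be $1+a$ times a supergradient of $R_G$ at $B$. Let $\xi$ be an independent exponential variable with rate $\kappa\lambda$. Since $\kappa m_\tau^2\le a$, every finite stopping time satisfies

$$
\begin{aligned}
E_Ge^{\kappa(m_\tau^2-\lambda\tau)}=E_G\big(e^{\kappa m_\tau^2};\xi>\tau\big)&\le1-\kappa\lambda E_G(\tau\wedge\xi)+\kappa(1+a)E_Gm_{\tau\wedge\xi}^2\\
&\le1+\frac\kappa p\{(1+a)R_G(B)-\lambda B\}.
\end{aligned}
$$

Let $u(t,s)$ be the Snell envelope of $e^{\kappa(m_t^2-\lambda t)}$ in integer time. A measurement changes the state of one variable, according to that variable's own predictive law. The product of $u$ over the $p$ current states is therefore a supermartingale. Hence, with $v=\sum_jm_j^2$,

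$$Ee^{\kappa(v-\lambda N)}\le u(0,0)^p\le e^{\kappa\{(1+a)R_G(B)-\lambda B\}}.$$

Since $N\le B$, there is $c>0$ such that, for large $p$,

$$P\{v>(z-\epsilon/2)^2\}\le e^{-c/a}. \tag{A.6}$$

*Transfer to signed permutations.* Let $\Pi'$ be uniform on the signed permutations of $\theta'$. It equals $\Pi$ conditioned on the histogram of magnitudes. That histogram is the most probable of at most $(p+1)^k$ possibilities, so

$$d\Pi'/d\Pi\le(p+1)^k=e^{o(1/a)}.$$

We continue to compute $v$ from $\Pi$. The event in (A.6) then has probability $o(1)$ under $\Pi'$ as well. By the chain rule, the divergence of the $\Pi'$-posterior from the $\Pi$-posterior has $\Pi'$-expectation $o(1/a)$.

The densities $\phi(x-y)$, $|y|\le a$, have a common component of mass at least $1-a$. In either class, $x_0$ can therefore be generated from a random subset of the effects that retains each coordinate independently with probability $a$.

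For a product reference measure, passing to such a subset multiplies the divergence by at most $a$ on average. This standard form of Han's inequality follows from the chain rule: the term for a retained coordinate only increases when it is conditioned on all preceding coordinates. By Pinsker's inequality, the predictive laws under $\Pi'$ and $\Pi$ thus differ by $o(1)$ in expected total variation.

Now apply Lemma A.4 and the Neyman–Pearson lemma. Outside a set of records of $\Pi'$-probability $o(1)$, a rule with conditional first error $e$ has conditional second error at least $\Phi(z_e-2z+\epsilon)-o(1)$. The function $e\mapsto\Phi(z_e-2z+\epsilon)$ is continuous, convex and decreasing on $[0,1]$. By Jensen's inequality, the $\Pi'$-average of $e(1|2)$ is at least $\Phi(\epsilon-z_\beta)-o(1)$. Since $\Phi(\epsilon-z_\beta)>\beta$, the proof is complete. $\square$

**Proof of Theorem 3.2 and Corollary 3.1.** We may assume $z+\epsilon<\liminf\|\theta\|$. First let the true effect vector be $\theta$. Put $G=G_\theta$ and $\bar B=C(z+\epsilon/2)$.

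*Accuracy of Step 1.* Consider a trial value $B\le2\bar B$. Except with negligible probability, every $\hat\theta_{li}$ is within $\eta y_l$ of the effect that it estimates.

Let $I_l=\{x:y_l/4\le|x|+b\le4y_l\}$. On $I_l$ the function $\omega$ is comparable to $\omega(y_l)$. For $f\in\mathcal H_B$, the function $f\varphi_l$ is $O(\omega(y_l))$ and has Lipschitz constant $O(\omega(y_l)/y_l)$.

Divide $I_l$ according to $|x|$ into $O(1/\eta)$ cells of width at most $\eta y_l$. By Bernstein's inequality, except with negligible probability, the fraction of the $q_l$ sampled effects in each cell $D$ differs from $G(D)$ by at most $\eta G(D)+L^2/(\eta q_l)$. Replacing $f\varphi_l$ by a constant on each cell gives

$$d_B(\Lambda,G)\lesssim\sum_l\omega(y_l)\Big\{\eta\,G(I_l)+\frac{L^2}{\eta^2q_l}\Big\}.$$

The sets $I_l$ have bounded overlap, and $\omega(y_l)/q_l\le2y_l^2/\eta^3=O(\eta^5)$. By Lemma A.3 the sum is $O(\eta L)$. Hence $d_B(\hat G,G)=O(\eta L)$. Except with negligible probability, this holds at all $O(L^2)$ trial values up to $2\bar B$.

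On that event, Lemma A.3 shows that Step 1 ends at some $B\le(1+1/L)\bar B$ with $R_{\hat G}(B)\ge z^2$. One trial costs $O(\eta L^3B)$ measurements, so Step 1 costs $O(\eta L^4\bar B)=o(\bar B)$ in total.

*Step 2.* Condition on Step 1 and on the same event. The pairs $(\tau_j,w_j)$ are independent, with $|w_j|\le a$ and $\tau_j\le T$. By Lemma A.3, the variable $2w^T\theta-\|w\|^2$ has mean at least $z^2-o(1)$. Its variance is at most $9a^2\sum_jEw_j^2=o(1)$. Since $(w^T\theta)^2/\|w\|^2\ge2w^T\theta-\|w\|^2$, we obtain

$$w^T\theta/\|w\|\ge z-o_P(1).$$

The sums within pairs are independent of the differences. Given the differences and the randomization, $w^T\{\hat c-(\mu_1+\mu_2)/2\}$ is therefore centered normal with variance at most $\|w\|^2/n_0$. Hence (3.1) satisfies (1.1).

The cost $\sum_j\tau_j$ has mean at most $\{1+o(1)\}\bar B$ and variance $O(T\bar B)=o(\bar B^2)$. Since $N\le p^4$ always holds for large $p$, the exceptional event contributes $o(1)$ to $E(N)$. By convexity, $C(z+\epsilon)/\bar B\ge(z+\epsilon)^2/(z+\epsilon/2)^2>1$. Both cost bounds follow.

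*Uniformity.* Any sequence $\theta'\in\mathcal N(\theta)$ satisfies (A-ii). By Lemma A.3, its required number at $z+\epsilon/2$ is at most $C(z+\epsilon)$ for large $p$. Applying the argument above to $\theta'$ and $\epsilon/2$ proves the theorem.

Under the assumption of Corollary 3.1, Corollary 2.1 gives $C(2z)=O(C(z))$. Convexity in $z^2$ then gives $C(z\pm\delta)=\{1+O(\delta)\}C(z)$ for small $\delta$, which proves the corollary. $\square$

**Proof of Theorem 4.1.** In round $r$, the probability that either $\hat\nu_i$ has error above one is at most $\gamma2^{-r-2}$. These probabilities sum to $\gamma/2$. If both errors are at most one, an accepted rule has both conditional error rates at most $\gamma/2$, by (A-iii). This proves the first assertion.

A probe costs at most $2u_l/x^2\le4KBx^2$ measurements. For $K\ge4$, Step 1 therefore costs at most

$$\sum_lK^2B4^{-l}(l+5+d_l)\le K^2(J+9)B.$$

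The support of $w$ has at most $(J+1)\sqrt B$ elements, so Step 2 also costs $O(B)$. Now $\bar F$ is nondecreasing, $\bar F(B)\le B$, and $B$ doubles between rounds. It thus suffices to show that a round with $\bar F(B)\ge K_*$ ends the procedure with probability at least $3/4$.

*Good levels.* Let $g_l$ be the fraction of variables with $|\theta_j|\ge2^{-l}$, and put $e_l=pg_l4^{-l}$. Call level $l$ *profitable* if $Bg_l16^{-l}\ge1$, and *good* if in addition $g_{l+2}\le256g_l$.

For some $t\ge B/p$, the truncated effects satisfy

$$K_*pt/B\le H(t)\le4\sum_{4^l\le4t}e_l.$$

Unprofitable levels contribute at most $6pt/B$ to the last sum. The profitable levels therefore have $\sum e_l\ge K_*/4-6$. If $l$ is profitable but not good, then $l+2$ is profitable and $e_{l+2}>16e_l$. Following these finite chains shows that the good levels have $\sum e_l\ge K_*/8-3$.

*Reaching the score.* Imagine all $p$ probes at every level generated in advance. The variable $Z_u$ has mean $\theta_j/x$ and variance at most $1/(2u)$. A probe succeeds with probability $\gtrsim1$ if $|\theta_j|\ge x$. It lasts $O(1)$ blocks on average if $|\theta_j|<x/4$.

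At a good level, let $I$ indicate the success of a probe, and let $X$ be its cost divided by $K^2Bx^2$. Then $EI\gtrsim g_l$, $X\le1$, and

$$EX\lesssim\frac{1+g_{l+2}u_l}{K^2Bx^4}\lesssim\frac{g_l}{K}.$$

For large $K$ we have $EX\le EI/3$, and so

$$Ee^{X-I}\le1-(1-e^{-1})EI+(e-1)EX\le1.$$

By the maximal inequality for supermartingales, the level overspends with probability at most $e^{-l-4}$. These bounds sum to less than $0.03$.

For large $K_*$, the total score of all probes at the good levels has mean at least $200J$. Its variance is at most its mean. Hence the round reaches the score $J$ with probability at least $0.95$.

*Quality of $w$.* Define the *deficit* of a successful probe as $\{x^2/4-x\,\mathrm{sgn}(Z_{u_l})\theta_j\}_+$, and that of a failed probe as zero. By the normal tail bound, for $K\ge16$ its expectation is at most

$$2x^2\sup_{y>0}ye^{-u_l(y+1/4)^2}\le x^2e^{-u_l/16}\le\frac{2^{-K/16}}{Bx^2}.$$

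Each probe costs at least $x^{-2}$ measurements. The expected total deficit is therefore at most $2^{-K/16}K^2(J+9)$, which is at most $J/400$ for large $K$.

After a success at level $l$, the same variable is drawn again at most once on average at each level $l'\ge l$. Expanding $\|w\|^2$ and using $\sum_{l'\ge l}2^{-l'}=2x$ gives $E\|w\|^2\le5(J+1)\le10J$.

By Markov's inequality, with probability at least $0.9$ the score reaches $J$, the total deficit is at most $J/8$, and $\|w\|^2\le500J$. On this event,

$$w^T\theta/\|w\|\ge\frac{J/8}{\sqrt{500J}}\ge z_{\gamma/2}+2.$$

Step 2 then accepts with probability at least $7/8$. Since $0.9\times7/8>3/4$, the proof is complete. $\square$

**Proof of Theorem 4.2.** Data with covariance $\Sigma_1$ can be simulated from data with covariance $\sigma^2I_p$ by adding an independent normal vector to each individual. After rescaling, we may therefore assume (A-i) with effects $\theta/\sigma$. This multiplies $F$ by at most $\sigma^{-4}$.

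The number $n_j$ of measurements of variable $j$ is a randomized stopping time for that variable, because the other variables are independent of it. By (2.1), concavity and Theorem 2.1,

$$Ev\le\frac1p\sum_jR(pEn_j)\le R(B)\lesssim F(B).$$

By Lemma A.4 and Pinsker's inequality, the expected total variation between the two predictive laws is at most $K_\sigma F(B)^{1/2}$. The sum of the two error rates is at least one minus this quantity. $\square$
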